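# EXACT INTEGRABILITY EXPONENTS FOR STEEPEST DESCENT WITH A SLOW CONTROL AND A QUADRATIC PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^n$ be closed and convex, and let $\Phi_1$ be a smooth function, bounded from below, which attains its minimum on $S$. We study the system
$$(SDC)\qquad \dot x(t)+\nabla\Phi_0(x(t))+\varepsilon(t)\nabla\Phi_1(x(t))=0,\qquad \Phi_0=\tfrac12 d(\cdot,S)^2,$$
where $\varepsilon$ decreases to $0$ and is not integrable. For convex or strictly quasi-convex $\Phi_1$, Cabot proved that bounded trajectories approach $\operatorname{argmin}_S\Phi_1$, and he left their convergence open. We determine exactly which controls make all bounded trajectories converge, for all $S$ and all such objectives of class $\mathcal C^k$, $2\le k<\infty$. If $n\ge3$, the condition is $\varepsilon\in L^3$ for convex objectives and $\varepsilon\in L^2$ for strictly quasi-convex ones, and it is the same for $\mathcal C^\infty$ objectives. If $n=2$, it is $\varepsilon\in L^{k+1}$ in both cases. When the condition fails, we construct a problem with one linear constraint and a continuum of solutions in which every trajectory accumulates at every solution. For convex objectives, $\varepsilon\in L^3$ gives weak convergence in any Hilbert space, without a boundedness assumption. The Attouch–Czarnecki condition requires $\varepsilon\in L^2$ for this penalty.

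**Mathematics Subject Classification.** 34D05, 34G20, 37N40, 90C25.

**Keywords and phrases.** Steepest descent, slow control, quadratic penalty, quasi-convexity, non-convergent trajectory.

## INTRODUCTION

Let $H$ be a real Hilbert space, $S\subset H$ a closed convex set and $\Phi_1:H\to\mathbb R$ a smooth function. In order to minimize $\Phi_1$ over $S$, Cabot [7] proposed the "Steepest Descent and Control" system
$$(SDC)\qquad \dot x(t)+\nabla\Phi_0(x(t))+\varepsilon(t)\nabla\Phi_1(x(t))=0,\qquad t\ge0 .$$
Here $\Phi_0$ is a penalty with $\operatorname{argmin}\Phi_0=S$, and $\varepsilon$ is a slow control: it decreases to $0$ and $\int_0^{+\infty}\varepsilon=+\infty$. Two penalties are recommended in [7, Sect. 3.2]. One is $\frac12d(\cdot,S)^2$. The other is the sum of the squared constraint violations, when $S$ is given by convex inequalities.

The main theorem of [7] concerns $H=\mathbb R^n$ and a strictly quasi-convex $\Phi_1$. It states that $d(x(t),\operatorname{argmin}_S\Phi_1)\to0$ along every bounded trajectory. Whether $x(t)$ itself converges is left as an open problem in [7, Sect. 2.3], even for convex data.

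Later work on convex data gives sufficient conditions. Attouch and Czarnecki [3] obtain convergence under an integrability condition on the Fenchel conjugate of $\Phi_0$. For $\Phi_0=\frac12d(\cdot,S)^2$, and in the time scale of $(SDC)$, it reads $\varepsilon\in L^2$. Attouch, Cabot and Czarnecki [1], following [8], use instead the integrability of
$$t\mapsto\inf_H\big(\Phi_0+\varepsilon(t)(\Phi_1-\min\nolimits_S\Phi_1)\big).$$
For the same penalty this is again $\varepsilon\in L^2$, unless $\Phi_1$ has a global minimizer in $S$ (see Remark 2.2). Both papers allow non-smooth objectives. The same exponent appears in the work of Boţ, Chenchene, Csetnek and Hulett [6], where quadratic growth of $\Phi_0$ gives convergence for controls of order $t^{-\alpha}$ with $1/2<\alpha\le1$. Convergence for other penalty schemes is studied in [4, 9].

On the negative side, Gilbert, Gonzaga and Karas [11] and Bolte and Pauwels [5] construct smooth convex problems with oscillating central paths. Such examples do not decide the question for a given control, since a trajectory need not follow the path of minimizers.

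We solve the problem for $\Phi_0=\frac12d(\cdot,S)^2$. The following table gives the necessary and sufficient condition on a slow control for all bounded trajectories to converge. The set $S\subset\mathbb R^n$ is arbitrary, and the objective ranges over the functions of class $\mathcal C^k$, $2\le k<\infty$, which are bounded from below and attain their minimum on $S$.

| | $n=2$ | $n\ge3$ |
|---|---|---|
| $\Phi_1$ convex | $\varepsilon\in L^{k+1}$ | $\varepsilon\in L^3$ |
| $\Phi_1$ strictly quasi-convex | $\varepsilon\in L^{k+1}$ | $\varepsilon\in L^2$ |

For $k=\infty$ the column $n\ge 3$ is unchanged, and the planar condition becomes $\varepsilon\in L^p$ for some finite $p$.

The exponents can be understood as follows. The trajectory runs outside $S$, at a distance of order $\varepsilon$. Along a copy of the solution set displaced by that distance, a quasi-convex objective may vary by $O(\varepsilon)$, but a convex one varies only by $O(\varepsilon^2)$. This produces a drift of order $\varepsilon^2$ or $\varepsilon^3$. In the plane, smoothness prevents the drift from reversing infinitely often, unless it is of order $\varepsilon^{k+1}$. With one more dimension, a drift of constant direction can be deflected sideways by a sequence of very flat convex walls, and smoothness no longer helps.

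Section 1 contains the hypotheses and a convergence lemma. The sufficient conditions are given in Section 2 and their optimality is stated in Section 3. The longer proofs are collected in Section 4.

## 1. GENERAL RESULTS

### 1.1. Hypotheses and known facts

We keep the standing hypotheses of [7], denoted by $(\mathcal H)$:

- $\Phi_0,\Phi_1:H\to\mathbb R$ are of class $\mathcal C^1$ and bounded from below, and their gradients are Lipschitz continuous on bounded sets;
- $\varepsilon:\mathbb R_+\to\mathbb R_+$ is of class $\mathcal C^1$, Lipschitz continuous, non-increasing, and tends to $0$.

A *slow control* is such a function $\varepsilon$ with $\int_0^{+\infty}\varepsilon=+\infty$. It is necessarily positive. Throughout the paper $\Phi_0$ is convex, $\min\Phi_0=0$ and $S=\operatorname{argmin}\Phi_0$. We write
$$C=\operatorname{argmin}_S\Phi_1,\qquad \mu=\min\nolimits_S\Phi_1,\qquad \mathcal E(t)=\int_0^t\varepsilon(s)\,ds,$$
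and we always assume $C\neq\emptyset$. The letter $K$ denotes a constant which may change from line to line.

As in [7], a differentiable function $f$ is *strictly quasi-convex* if it is quasi-convex and
$$f(y)<f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle<0 .$$
Convex functions have this property. Quasi-convexity alone gives $\langle\nabla f(x),y-x\rangle\le0$ whenever $f(y)\le f(x)$.

**Theorem 1.1** (Cabot [7, Prop. 1.1, Th. 2.1, Prop. 2.3]). *Assume $(\mathcal H)$.*

(i) *Each initial point determines a unique trajectory on $\mathbb R_+$. If it is bounded, then $\nabla\Phi_0(x(t))\to0$.*

(ii) *Let $H=\mathbb R^n$, let $\Phi_1$ be strictly quasi-convex and let $\varepsilon$ be a slow control. Then every bounded trajectory satisfies $d(x(t),C)\to0$.*

(iii) *In the situation of* (ii), *all trajectories are bounded if $\{\Phi_0\le M\}\cap\{\Phi_1\le\mu\}$ is bounded for every $M>0$.*

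### 1.2. A criterion for weak convergence

By Opial's lemma [12], $x(t)$ converges weakly to a point of $C$ if $|x(t)-p|$ has a limit for every $p\in C$ and if all weak cluster points lie in $C$. For our system, the first condition implies the second.

**Lemma 1.2.** *Assume $(\mathcal H)$, with $\Phi_1$ convex and $\varepsilon$ a slow control. If a trajectory is such that $\lim_{t\to+\infty}|x(t)-p|$ exists in $\mathbb R$ for every $p\in C$, then it converges weakly to a point of $C$.*

*Proof.* Fix $p\in C$. The trajectory is bounded, so $\Phi_0(x(t))\le\langle\nabla\Phi_0(x(t)),x(t)-p\rangle\to0$. Hence all weak cluster points lie in $S$. Let $t_j\to+\infty$ and $x(t_j)\rightharpoonup\xi$. We must show that $\xi\in C$.

The function $h=\frac12|x-p|^2$ converges, and convexity gives $\dot h\le-\varepsilon\,(\Phi_1(x)-\mu)$. Choose positive numbers $\delta_j\to0$ such that $|h(t)-h(t_j)|\le\delta_j^2$ for $t\ge t_j$. Define $t_j'$ by $\int_{t_j}^{t'_j}\varepsilon=\delta_j$. Then
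$$\int_{t_j}^{t'_j}\varepsilon(t)\,(\Phi_1(x(t))-\mu)\,dt\le\delta_j^2,$$
so some $s_j\in[t_j,t_j']$ satisfies $\Phi_1(x(s_j))\le\mu+\delta_j$. Along a subsequence $x(s_j)\rightharpoonup q$, and $q\in C$ by weak lower semicontinuity.

Since $\xi$ minimizes $\Phi_0$, we have $\frac d{dt}|x-\xi|^2\le K\varepsilon$. Therefore
$$|x(s_j)-\xi|^2\le|x(t_j)-\xi|^2+K\delta_j .$$
Put $r=\lim|x(t)-q|$ and use the identity $|x-\xi|^2=|x-q|^2+2\langle x-q,q-\xi\rangle+|q-\xi|^2$. In the limit we obtain $r^2+|q-\xi|^2\le r^2-|q-\xi|^2$. Thus $\xi=q\in C$. $\square$

## 2. CONVERGENCE OF THE TRAJECTORIES

### 2.1. Convex objectives and $\varepsilon\in L^3$

**Theorem 2.1.** *Let $H$ be a Hilbert space. Assume $(\mathcal H)$, with $\Phi_1$ convex and $\varepsilon$ a slow control in $L^3$. Suppose that one of the following holds:*

(a) *$\Phi_0=\frac12d(\cdot,S)^2$;*

(b) *$\Phi_0=\frac12\sum_{i=1}^N(\theta_i^+)^2$, where the $\theta_i$ are convex with gradients Lipschitz continuous on bounded sets, and there is a Lagrange multiplier, that is, $\lambda\in\mathbb R_+^N$ with $\Phi_1+\sum_i\lambda_i\theta_i\ge\mu$ on $H$.*

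*Then every trajectory of $(SDC)$ is bounded and converges weakly to a point of $C$.*

*Proof.* We compare the trajectory with a path of finite length. This idea is due to Attouch and Cominetti [2], who use the path of exact minimizers. Here we use straight paths of approximate minimizers, one for each point of $C$.

Set $F_\eta=\Phi_0+\eta(\Phi_1-\mu)$ and fix $p\in C$. We claim that there is $w\in H$ such that
$$F_\eta(p+\eta w)-\inf\nolimits_HF_\eta=O(\eta^3)\qquad(\eta\to0^+).\tag{2.1}$$

*Case* (a). Let $a=\nabla\Phi_1(p)$, so that $\langle a,y-p\rangle\ge0$ for $y\in S$. For every $x\in H$,
$$\Phi_1(x)-\mu\ge\langle a,x-p\rangle\ge\langle a,x-P_Sx\rangle\ge-|a|\,d(x,S).$$
Hence $F_\eta\ge-\frac12\eta^2|a|^2$ on $H$. On the other hand,
$$F_\eta(p-\eta a)\le\tfrac12\eta^2|a|^2-\eta^2|a|^2+O(\eta^3).$$
This proves (2.1) with $w=-a$.

*Case* (b). Let $I=\{i:\theta_i(p)=0\}$. For $w\in H$, put $r_i=\langle\nabla\theta_i(p),w\rangle$ and
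$$Q(w)=\langle\nabla\Phi_1(p),w\rangle+\frac12\sum_{i\in I}(r_i^+)^2 .$$
By convexity, $F_\eta(p+\eta w)\ge\eta^2Q(w)$ for all $w$, so $\inf F_\eta\ge\eta^2\inf Q$. For fixed $w$, we have $F_\eta(p+\eta w)=\eta^2Q(w)+O(\eta^3)$. It is therefore enough to show that $Q$ attains its infimum.

The multiplier vanishes outside $I$ and satisfies $\nabla\Phi_1(p)=-\sum_{i\in I}\lambda_i\nabla\theta_i(p)$. Thus
$$Q(w)=\sum_{i\in I}\Big(\tfrac12(r_i^+)^2-\lambda_ir_i\Big)\ge-\tfrac12|\lambda|^2 .$$
The vector $(r_i)_{i\in I}$ ranges over a linear subspace of $\mathbb R^I$, and $Q$ is quadratic on the intersection of this subspace with each closed orthant. A quadratic function which is bounded from below on a polyhedron attains its infimum there (Frank and Wolfe [10]). This proves (2.1).

Now let $h(t)=|x(t)-p-\varepsilon(t)w|^2$. Since $\dot x=-\nabla F_{\varepsilon}(x)$ and $F_\varepsilon$ is convex, we have for large $t$
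$$\dot h\le2\big(F_\varepsilon(p+\varepsilon w)-F_\varepsilon(x)\big)+2|w||\dot\varepsilon|\sqrt h\le K\varepsilon^3+2|w||\dot\varepsilon|\sqrt h .$$
The derivative of $\sqrt{1+h}$ is then at most $K\varepsilon^3+|w||\dot\varepsilon|$, which is integrable. So $h$ has a finite limit, and so does $|x(t)-p|$. Lemma 1.2 completes the proof. $\square$

**Remark 2.2.** In case (a), the proof gives $\inf F_\eta=-\frac12|\nabla\Phi_1(p)|^2\eta^2+O(\eta^3)$. A comparison with the fixed point $p$, where $F_\eta(p)=0$, therefore requires $\varepsilon\in L^2$ when $\nabla\Phi_1(p)\ne0$. This is the condition of [1, 3].

### 2.2. Quasi-convex objectives and $\varepsilon\in L^2$

The argument of [3] adapts easily to quasi-convex objectives.

**Proposition 2.3.** *Let $H=\mathbb R^n$ and $\Phi_0=\frac12d(\cdot,S)^2$. Assume $(\mathcal H)$, with $\Phi_1$ strictly quasi-convex and $\varepsilon$ a slow control in $L^2$. Then every bounded trajectory converges to a point of $C$.*

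*Proof.* Let $p\in C$, $y=P_Sx(t)$ and $D=|x(t)-y|$. Since $\Phi_1(p)\le\Phi_1(y)$, we have $\langle\nabla\Phi_1(y),y-p\rangle\ge0$. The map $\xi\mapsto\langle\nabla\Phi_1(\xi),\xi-p\rangle$ is Lipschitz continuous on bounded sets, so $\langle\nabla\Phi_1(x),x-p\rangle\ge-KD$. Moreover $\langle x-y,x-p\rangle\ge D^2$. Hence
$$\frac d{dt}\,\frac12|x-p|^2\le-D^2+K\varepsilon D\le\frac{K^2}4\varepsilon^2,$$
and $|x(t)-p|$ converges. By Theorem 1.1(ii), we can take for $p$ a cluster point of the trajectory. $\square$

### 2.3. The effect of smoothness in the plane

**Theorem 2.4.** *Let $H=\mathbb R^2$, $\Phi_0=\frac12d(\cdot,S)^2$, and let $k\ge2$ be an integer. Assume $(\mathcal H)$, with $\Phi_1$ strictly quasi-convex of class $\mathcal C^k$ and $\varepsilon$ a slow control in $L^{k+1}$. Then every bounded trajectory converges to a point of $C$.*

No regularity of the boundary of $S$ is required. The proof is given in Section 4.1.

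## 3. OPTIMALITY OF THE EXPONENTS

In this section $\Phi_0=\frac12d(\cdot,S)^2$. When $S$ is a half-space $\{z\le0\}$, this is $\frac12(z^+)^2$, so the two penalties of Theorem 2.1 coincide.

### 3.1. Trajectories which accumulate at every solution

**Theorem 3.1.** *Let $n\ge3$, let $S$ be a half-space of $\mathbb R^n$ and let $\varepsilon$ be a slow control with $\varepsilon\notin L^2$. There is a positive, strictly quasi-convex function $\Phi_1\in\mathcal C^\infty(\mathbb R^n)$ such that:*

(i) *$C$ is a closed ball of dimension $n-2$;*

(ii) *every trajectory of $(SDC)$ is bounded, and its set of cluster points is the whole of $C$.*

*If $\varepsilon\notin L^3$, then $\Phi_1$ can be chosen convex.*

**Theorem 3.2.** *Let $S$ be a half-plane, let $2\le k\le\infty$ and let $\varepsilon$ be a slow control. Assume that $\varepsilon\notin L^{k+1}$ if $k$ is finite, and that $\varepsilon\notin L^p$ for every finite $p\ge1$ if $k=\infty$. There is a positive, convex, coercive function $\Phi_1\in\mathcal C^k(\mathbb R^2)$ such that $C$ is a non-trivial segment, and every trajectory is bounded and has $C$ as its set of cluster points.*

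In these examples, no closed set smaller than $C$ can replace $C$ in Theorem 1.1(ii), whatever the initial point. The proofs are given in Sections 4.3 and 4.4. As in [5, 11], the objective is modified on a sequence of smaller and smaller scales. The scales are here adapted to the given control.

### 3.2. Prescribed constraint set, and boundedness

It is observed in [7, Sect. 2.3] that, for convex data in $\mathbb R^n$, bounded trajectories converge when the boundary of $S$ contains no segment. If $\varepsilon\notin L^3$, no other set has this property.

**Corollary 3.3.** *Let $S\subset\mathbb R^n$ be non-empty, closed and convex, and let $\varepsilon$ be a slow control. The following are equivalent:*

(i) *for every convex $\Phi_1$ satisfying $(\mathcal H)$ with $C\ne\emptyset$, all bounded trajectories converge;*

(ii) *$\varepsilon\in L^3$, or the boundary of $S$ contains no non-trivial segment.*

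The exponent $3$ is also optimal for the boundedness assertion of Theorem 2.1. In this case a single problem serves for all controls.

**Proposition 3.4.** *There are a half-plane $S$, a positive convex function $\Phi_1\in\mathcal C^\infty(\mathbb R^2)$ with $C\neq\emptyset$, and an initial point, with the following property. For every slow control, the trajectory converges if $\varepsilon\in L^3$ and is unbounded otherwise.*

Both statements are proved in Section 4.5.

### 3.3. Conclusion

Let $\mathcal F$ be a class of functions on $\mathbb R^n$. We say that $\varepsilon$ *ensures convergence in $\mathcal F$* if all bounded trajectories converge, for every closed convex $S$ and every $\Phi_1\in\mathcal F$ which is bounded from below and attains its minimum on $S$. Combining Section 2 with Theorems 3.1 and 3.2 gives the table of the introduction.

**Theorem 3.5.** *Let $\Phi_0=\frac12d(\cdot,S)^2$, let $2\le k\le\infty$ and let $\varepsilon$ be a slow control.*

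(i) *If $n\ge3$, then $\varepsilon$ ensures convergence in the class of convex $\mathcal C^k$ functions if and only if $\varepsilon\in L^3$.*

(ii) *If $n\ge3$, then $\varepsilon$ ensures convergence in the class of strictly quasi-convex $\mathcal C^k$ functions if and only if $\varepsilon\in L^2$.*

(iii) *If $n=2$, the necessary and sufficient condition for either class is $\varepsilon\in L^{k+1}$ when $k<\infty$, and $\varepsilon\in\bigcup_{1\le p<\infty}L^p$ when $k=\infty$.*

For $\varepsilon(t)=(1+t)^{-\alpha}$ with $0<\alpha\le1$, these conditions are respectively $\alpha>1/3$, $\alpha>1/2$ and $\alpha>1/(k+1)$. The experiments of [7] include a control of order $1/\sqrt t$, which is not covered by the $L^2$ condition. It ensures convergence for convex objectives, but not for strictly quasi-convex ones in $\mathbb R^3$.

## 4. PROOF OF THE MAIN RESULTS

### 4.1. Proof of Theorem 2.4

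By Theorem 1.1(ii), the cluster points of the trajectory belong to the convex set $C$.

Suppose first that $\nabla\Phi_1$ vanishes at some point of $C$. By strict quasi-convexity, $\mu$ is then the global minimum of $\Phi_1$. It follows that $|x(t)-p|$ is non-increasing for every $p\in C$. Taking for $p$ a cluster point gives convergence.

Assume now that $\nabla\Phi_1\ne0$ on $C$. Then $C$ has empty interior and lies in a line. We argue by contradiction and suppose that there are two distinct cluster points. Choose orthonormal coordinates $(u,z)$ in which they are $(\pm3\ell,0)$, with $\ell>0$. Then $C\subset\{z=0\}$ and $z(t)\to0$.

On the segment $[-3\ell,3\ell]\times\{0\}\subset C$ we have $\partial_u\Phi_1=0$, so $\partial_z\Phi_1$ does not vanish there. Orient the $z$-axis so that it is negative. The optimality condition at the origin gives $S\subset\{z\le0\}$. Choose $\delta,m_0>0$ such that
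$$\partial_z\Phi_1\le-m_0\quad\text{on}\quad R=[-2\ell,2\ell]\times[-\delta,\delta].$$

If $S\subset\{z=0\}$, then $\nabla\Phi_0=(0,z)$ on $R$. Otherwise $S$ contains a triangle with base $[-3\ell,3\ell]\times\{0\}$. After decreasing $\delta$, it contains the lower half of $R$, and $\nabla\Phi_0=(0,z^+)$ on $R$. In both cases, as long as $x(t)\in R$,
$$\dot u=-\varepsilon\,\partial_u\Phi_1,\qquad\text{and}\qquad \dot z\ge m_0\varepsilon\ \text{ whenever } z\le0.\tag{4.1}$$

**Claim 4.1.** *Let $-2\ell\le\alpha<\alpha'\le2\ell$. There are arbitrarily late time intervals on which $u\in[\alpha,\alpha']$, $0<z\le\delta$, and $u$ increases by at least $(\alpha'-\alpha)/2$.*

*Proof.* Since $\pm3\ell$ are cluster values of $u$, there are arbitrarily late intervals $[t_1,t_2]$ with $u(t_1)=\alpha$, $u(t_2)=\alpha'$ and $u\in[\alpha,\alpha']$ in between. The trajectory lies in $R$ on such an interval. By (4.1), the times at which $z\le0$ form an initial subinterval, possibly empty. There we have $|\dot u|\le K\varepsilon\le K\dot z/m_0$, so $u$ varies by at most $K|z(t_1)|/m_0$. This tends to $0$ as $t_1\to+\infty$. The rest of $[t_1,t_2]$ has the required properties. $\square$

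We next describe the level curves above $C$. For $|u|\le2\ell$ and $0\le s\le m_0\delta$, let $f(u,s)\in[0,\delta]$ be the solution of
$$\Phi_1(u,f(u,s))=\mu-s .$$
By the implicit function theorem, $f$ is of class $\mathcal C^k$, and $f(u,0)=0$. The set $R\cap\{\Phi_1\le\mu-s\}=R\cap\{z\ge f(u,s)\}$ is convex, so $f(\cdot,s)$ is convex. When $x(t)\in R$ and $z>0$ is small, the number $s=\mu-\Phi_1(x(t))$ satisfies $0<s\le Kz$, and (4.1) becomes
$$\dot u=-\varepsilon\,|\partial_z\Phi_1|\;\partial_uf(u,s).\tag{4.2}$$
Taylor's formula gives continuous functions $f_i$ such that
$$f(u,s)=\sum_{i=1}^{k-1}f_i(u)s^i+O(s^k),\qquad\text{uniformly for }|u|\le2\ell .$$

*Case* (a): *some $f_i$ is not constant.* Take the smallest such $i$. Reversing the $u$-axis if necessary, we find $-2\ell<u_1<u_2<2\ell$ with $f_i(u_1)<f_i(u_2)$. Then $f(u_1,s)<f(u_2,s)$ for all small $s>0$. By convexity, $\partial_uf(u,s)>0$ for these $s$ and all $u\ge u_2$. In view of (4.2), $\dot u<0$ at all late times at which $u\in[u_2,2\ell]$ and $z>0$. This contradicts Claim 4.1.

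*Case* (b): *all the $f_i$ are constant.* The oscillation of the convex function $f(\cdot,s)$ on $[-2\ell,2\ell]$ is then $O(s^k)$. Hence $|\partial_uf(u,s)|\le Ks^k$ for $|u|\le\ell$. Put $D(t)=d(x(t),S)$. At late times with $|u|\le\ell$ and $z>0$, we have $z=D$, and (4.2) gives
$$|\dot u|\le K\varepsilon D^k.\tag{4.3}$$
At all times, $\frac d{dt}\frac12D^2=\langle\nabla\Phi_0(x),\dot x\rangle\le-D^2+K\varepsilon D$. By Young's inequality,
$$\frac d{dt}\,\frac{D^{k+1}}{k+1}\le-D^{k+1}+K\varepsilon D^k\le-\frac12D^{k+1}+K\varepsilon^{k+1}.$$
Thus $D\in L^{k+1}$, and $\varepsilon D^k\in L^1$ by Hölder's inequality. Now (4.3) contradicts Claim 4.1 for $[\alpha,\alpha']=[-\ell,\ell]$. $\square$

### 4.2. Tools for the counterexamples

The first claim bounds the distance to a half-space in terms of the control alone. Put
$$\bar z(t)=2\varepsilon(t/2)+e^{-t/2}.$$
This function decreases to $0$.

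**Claim 4.2.** *Let $\varepsilon$ be a slow control. Suppose that $\dot z=-z^++\varepsilon m$, where $m$ is continuous, $m(t)\to1$ and $z(t)\to0$. Then $\varepsilon(t)/2\le z(t)\le\bar z(t)$ for all large $t$.*

*Proof.* For large $t$ we have $3/4\le m\le2$ and $z\le1$. Whenever $z\le\varepsilon/2$, the derivative of $z-\varepsilon/2$ is then at least $\varepsilon/4$. Since $\varepsilon\notin L^1$, the function $z-\varepsilon/2$ becomes positive, and it cannot vanish afterwards. For large $t$ we therefore have $\dot z\le-z+2\varepsilon(t/2)$ on $[t/2,t]$. Integration gives the upper bound. $\square$

Fix $g\in\mathcal C^\infty(\mathbb R)$ with $g=0$ on $(-\infty,0]$, $g''>0$ on $(0,+\infty)$ and $g'\le1/4$. Define
$$W(\xi)=g(|\xi|-1),\qquad\xi\in\mathbb R^2 .$$
This function is smooth, convex and coercive. It vanishes exactly on the closed unit disc, and its Hessian is positive definite outside that disc.

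Let $\Delta$ be the open disc of radius $2$. Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ with compact support in $\Delta$, equal to $1$ near the closed disc of radius $3/2$. We write $\|f\|_r$ for the largest sup norm of the partial derivatives of $f$ of order at most $r$.

**Claim 4.3.** *There is $\kappa_0\in(0,1/4]$ with the following property. Let $P\in\mathcal C^2(\Delta)$ satisfy $\|\chi P\|_2\le\kappa_0$. If $P$ is convex (resp. convex in its first variable), then so is $W+\chi P$ on $\mathbb R^2$.*

*Proof.* We examine the second derivatives. For $|\xi|\le3/2$ they are those of $W+P$, and for $|\xi|\ge2$ they are those of $W$. On the closed annulus in between, the Hessian of $W$ is uniformly positive definite. It dominates that of $\chi P$ if $\kappa_0$ is small. $\square$

### 4.3. Proof of Theorem 3.1

We treat both assertions together. Let $\nu\in\{1,2\}$ and assume $\varepsilon\notin L^{\nu+1}$. The objective will be strictly quasi-convex if $\nu=1$ and convex if $\nu=2$.

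Write $x=(y,z)$ with $y=(u,v)\in\mathbb R^{n-2}\times\mathbb R$, and $S=\{z\le0\}$. Let $e$ be the unit vector of the $v$-axis and $B$ the closed unit ball of $\mathbb R^{n-2}$. Fix a sequence $(c_j)_{j\ge1}$ in $B$ which has every point of $B$ as a cluster point.

**The walls.** Put $b_j=2^{-j}$, $y_j=(c_j,b_j)$ and
$$A_j(y)=g\Big(v-b_j+\frac{b_j}8|u-c_j|^2\Big).$$
Given numbers $0<a_j\le2^{-j}$, to be chosen below, set
$$A(y)=g(|u|-1)+g(-v)+\sum_{j\ge1}a_jA_j(y).$$
On a bounded set, the derivatives of $A_j$ of any given order are bounded uniformly in $j$. So $A$ is of class $\mathcal C^\infty$. It is also convex and non-negative. Since $|u-c_j|^2\le4$ for $u\in B$, the zero set of $A$ is $B\times\{0\}$. For the same reason, $A_i(y_j)=0$ if $i\le j$ and $A_i(y_j)\le1$ if $i>j$. Hence
$$A(y_j)\le\sum_{i>j}a_i.\tag{4.4}$$

**The objective.** Let
$$P_1(v,s)=vs,\qquad P_2(v,s)=\frac{s^2}{3+v}.$$
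The function $P_1$ is affine in $v$, and $P_2$ is convex on $\Delta$. Fix $\kappa\in(0,1/4]$ with $\kappa\|\chi P_\nu\|_2\le\kappa_0$, and put
$$\beta(v,s)=-s+W(v,s)+\kappa\,(\chi P_\nu)(v,s).$$
Then $-3/2\le\partial_s\beta\le-1/2$ and $\beta(v,0)=g(|v|-1)$. By Claim 4.3, $\beta$ is convex in $v$, and it is jointly convex if $\nu=2$. The equation
$$z=A(y)+\beta(v,s)\tag{4.5}$$
defines a function $s=s(x)$ of class $\mathcal C^\infty$ on $\mathbb R^n$. We take
$$\Phi_1(x)=\exp s(x).$$

For every $\sigma\in\mathbb R$,
$$s(x)\le\sigma\iff z\ge A(y)+\beta(v,\sigma).\tag{4.6}$$
So $\Phi_1$ is quasi-convex. Its gradient never vanishes, because $\partial_zs=1/\partial_s\beta<0$. This implies strict quasi-convexity: if $\Phi_1(x')<\Phi_1(x)$, apply the quasi-convexity inequality to $x'+\eta\nabla\Phi_1(x)$ with $\eta>0$ small. If $\nu=2$, then (4.6) shows that the epigraph of $s$ is convex, so $\Phi_1$ is convex.

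Taking $\sigma=0$ in (4.6) gives
$$\{\Phi_1\le1\}=\{z\ge A(y)+g(|v|-1)\}.$$
This set meets $S$ in $B\times\{0\}\times\{0\}$, where $s=0$. Thus $\mu=1$ and $C=B\times\{0\}\times\{0\}$. Its intersection with any half-space $\{z\le M\}$ is bounded. By Theorem 1.1, every trajectory is bounded and satisfies $d(x(t),C)\to0$.

**Choice of the weights.** Let $T_0=0$. Given $T_{j-1}$, put
$$a_j=\frac{2^{-j}}{1+\mathcal E(T_{j-1})}.$$
The only point with $v\ge b_j$ and $A_j(y)=0$ is $y_j$. By compactness, there is $\gamma_j\in(0,1]$ such that
$$|y|\le2,\quad|y-y_j|\ge1/j\quad\Longrightarrow\quad v-b_j\le-\gamma_j\ \text{ or }\ a_jA_j(y)\ge\gamma_j.\tag{4.7}$$
Choose $\tau_j\ge T_{j-1}+1$, and then $T_j>\tau_j$, such that
$$\bar z(\tau_j)\le\frac{\gamma_j}2,\qquad\frac{\kappa\gamma_j}{80}\int_{\tau_j}^{T_j}\varepsilon^{\nu+1}\ge10.\tag{4.8}$$
The second choice is possible because $\varepsilon\notin L^{\nu+1}$. None of these choices depends on a trajectory.

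**Behaviour of an arbitrary trajectory.** Differentiating (4.5), we write $(SDC)$ as
$$\dot y=-\varepsilon m\,\big(\nabla A(y)+\partial_v\beta\;e\big),\qquad\dot z=-z^++\varepsilon m,\qquad m=\frac{\exp s}{|\partial_s\beta|}.$$
Since $d(x(t),C)\to0$, the quantities $v$, $s$, $z$ and $A(y)$ tend to $0$, and $m\to1$. For large $t$, the point $(v,s)$ lies in the open unit disc, where $\beta=-s+\kappa P_\nu$. There (4.5) gives
$$-\partial_v\beta=q\,(z-A(y))^\nu,\qquad q=\begin{cases}\kappa/(1-\kappa v)&\text{if }\nu=1,\\ \kappa/(3+v-\kappa s)^2&\text{if }\nu=2.\end{cases}$$
Together with Claim 4.2, this yields a time $t_0$ after which
$$|y|\le2,\quad|v|\le\tfrac12,\quad\tfrac12\le m\le2,\quad\tfrac\kappa{10}\le q\le\tfrac12,\quad A(y)+2z\le1,\quad\tfrac\varepsilon2\le z\le\bar z .$$
In particular $|v-b_j|\le1$ and $|(z-A(y))^\nu-z^\nu|\le A(y)$.

Take $j$ with $\tau_j\ge t_0$, and let $h=\frac12|y-y_j|^2$, so that $0\le h\le8$ after $t_0$. By the convexity of $A$,
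$$\begin{aligned}\dot h&\le\varepsilon m\Big[A(y_j)-A(y)+q\,(z-A(y))^\nu(v-b_j)\Big]\\&\le\varepsilon m\Big[A(y_j)-\tfrac12A(y)+qz^\nu(v-b_j)\Big].\end{aligned}\tag{4.9}$$

Suppose that $|y(t)-y_j|\ge1/j$ on the whole of $[\tau_j,T_j]$. We claim that on this interval
$$-\tfrac12A(y)+qz^\nu(v-b_j)\le-\gamma_j\,qz^\nu .$$
This is clear in the first alternative of (4.7). In the second one, (4.8) gives $qz^\nu\le\gamma_j/4\le 1/4$. The left-hand side is then at most $-\gamma_j/4\le-\gamma_jqz^\nu$.

It now follows from (4.4) and (4.9) that
$$\dot h\le2\varepsilon\sum_{i>j}a_i-\frac{\kappa\gamma_j}{80}\,\varepsilon^{\nu+1}\quad\text{on }[\tau_j,T_j].$$
The choice of the weights gives $2\mathcal E(T_j)\sum_{i>j}a_i\le1$. Hence $h(T_j)-h(\tau_j)\le-9$, which is impossible.

So for every large $j$, there is $t_j\in[\tau_j,T_j]$ with $|y(t_j)-y_j|<1/j$. Since $t_j\to+\infty$, $b_j\to0$ and $z(t_j)\to0$, every point of $C$ is a cluster point of the trajectory. $\square$

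### 4.4. Proof of Theorem 3.2

Write $x=(u,z)$ and $S=\{z\le0\}$. For $j\ge1$, put $k_j=k$ if $k$ is finite, and $k_j=j+1$ if $k=\infty$. In both cases $k_j\ge2$ and $\varepsilon\notin L^{k_j+1}$. Fix a sequence $(c_j)$ in $(-1,1)$ which has every point of $[-1,1]$ as a cluster point.

**The building blocks.** Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty)$. Given $\delta_j>0$, let $\varphi_j$ be the function which vanishes on $(-\infty,\delta_j]$ and satisfies $\varphi_j^{(k_j)}(s)=\vartheta(s/\delta_j)$. It is smooth, convex and non-negative. On $[-2,2]$, its derivatives of order at most $k_j$ are bounded by $2$. Set
$$\psi_j(s)=s\varphi_j'(s)-\varphi_j(s)=\int_0^s\sigma\varphi_j''(\sigma)\,d\sigma\ge0 .$$
For $\sigma\ge2\delta_j$ we have $\varphi_j''(\sigma)\ge(\sigma-2\delta_j)^{k_j-2}/(k_j-2)!$. Integrating over $[s/2,s]$, we obtain
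$$\psi_j(s)=0\ \text{ for }s\le\delta_j,\qquad\psi_j(s)\ge\frac{(s/4)^{k_j}}{k_j!}\ \text{ for }s\ge8\delta_j.\tag{4.10}$$

On $\Delta$, define
$$r_j(u)=10-(u-c_j)^2\in[1,10],\qquad G_j(u,z)=r_j(u)\,\varphi_j\Big(\frac z{r_j(u)}\Big).$$
The perspective function $(r,z)\mapsto r\varphi_j(z/r)$ is convex for $r>0$, and its derivative in $r$ is $-\psi_j(z/r)\le0$. Since $r_j$ is concave, $G_j$ is convex. It is non-negative, it vanishes for $z\le0$, and
$$\partial_uG_j=2(u-c_j)\,\psi_j\big(z/r_j(u)\big).\tag{4.11}$$
The partial derivatives of $G_j$ and $\chi G_j$ of order at most $k_j$ are bounded by a constant $M_j$ which does not depend on $\delta_j$.

**The objective.** Let $T_0=0$. At step $j$, choose in the following order:

1. $a_j>0$ with $a_jM_j\le2^{-j}\kappa_0/(1+\mathcal E(T_{j-1}))$;
2. $\tau_j\ge T_{j-1}+1$ with $\bar z(\tau_j)\le\min\{1-|c_j|,\delta_1,\dots,\delta_{j-1}\}$;
3. $T_j>\tau_j$ with $\displaystyle\frac{2a_j}{j^2\,k_j!\,80^{k_j}}\int_{\tau_j}^{T_j}\varepsilon^{k_j+1}\ge10$;
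4. $\delta_j=\varepsilon(T_j)/160$.

We take
$$\Phi_1(u,z)=e^{-z}+W(u,z)+\chi(u,z)\sum_{j\ge1}a_jG_j(u,z).$$
The series converges in $\mathcal C^r$ for every finite $r\le k$, so $\Phi_1\in\mathcal C^k$. It is convex by Claim 4.3, and it is positive and coercive. Moreover $C=[-1,1]\times\{0\}$, and $\nabla\Phi_1=(0,-1)$ on $C$.

**Behaviour of an arbitrary trajectory.** By Theorem 1.1, the trajectory is bounded and $d(x(t),C)\to0$. Claim 4.2 applies with $m=-\partial_z\Phi_1(x)$. Hence, for large $j$, we have $|x|<3/2$ and $\varepsilon/2\le z\le\bar z(\tau_j)$ on $[\tau_j,T_j]$. On this interval, $h=\frac12(u-c_j)^2$ takes its values in $[0,4]$, and
$$\dot h=-\varepsilon\,(u-c_j)\Big(\partial_uW+\sum_ia_i\,\partial_uG_i\Big).$$
Suppose that $|u-c_j|\ge1/j$ on the whole interval. We estimate the contribution of each term to $h(T_j)-h(\tau_j)$.

- If $\partial_uW\ne0$, then $|u|>1-z\ge|c_j|$, so both $\partial_uW$ and $u-c_j$ have the sign of $u$. This contribution is non-positive.
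- For $i<j$ we have $z/r_i\le z\le\delta_i$. These terms vanish.
- For $i=j$ we have $z/r_j\ge\varepsilon/20\ge8\delta_j$. By (4.10), (4.11) and the choice of $T_j$, the contribution is at most $-10$.
- The terms $i>j$ contribute at most $3\,\mathcal E(T_j)\sum_{i>j}a_iM_i\le1$.

Thus $h(T_j)-h(\tau_j)\le-9$, which is impossible. So for every large $j$, there is $t_j\in[\tau_j,T_j]$ with $|u(t_j)-c_j|<1/j$. Every point of $C$ is therefore a cluster point. $\square$

### 4.5. Proofs of Corollary 3.3 and Proposition 3.4

*Proof of Corollary 3.3.* Assume (ii). If $\varepsilon\in L^3$, Theorem 2.1 applies. Otherwise the boundary of $S$ contains no segment, so the convex set $C$ is a singleton or meets the interior of $S$. In the first case, Theorem 1.1(ii) gives convergence. In the second, $\nabla\Phi_1$ vanishes at a point of $C$, and the argument at the beginning of Section 4.1 applies in any dimension.

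Suppose now that (ii) fails. A supporting hyperplane of $S$ at the midpoint of a boundary segment contains that segment. The form of the system is preserved by isometries, and by the scaling $S\mapsto\rho S$, $\Phi_i\mapsto\rho^2\Phi_i(\cdot/\rho)$. We may thus use coordinates $(u,z,x')\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which
$$[-2,2]\times\{0\}\times\{0\}\subset S\subset\{z\le0\}.$$

Let $\Phi_1$ be the function of Section 4.4 with $k=2$, and let $(u(t),z(t))$ be the planar trajectory starting from the origin. It stays in $[-2,2]\times[0,+\infty)$. Indeed $\dot z=\varepsilon>0$ when $z=0$, and $u\dot u=-\varepsilon u\,\partial_uW<0$ when $|u|=2$. On this half-strip, $P_S(u,z,0)=(u,0,0)$. Hence $(u(t),z(t),0)$ is a trajectory for the set $S$ and the convex coercive objective $\Phi_1(u,z)+\frac12|x'|^2$. It is bounded and does not converge. $\square$

*Proof of Proposition 3.4.* Let $\omega:\mathbb R_+\to\mathbb R$ be smooth and convex, constant near $0$, with $\omega(r)=r$ for $r\ge1$. Then $0\le\omega'\le1$ and $\omega(r)\ge r$. Take $S=\{z\le0\}$ and
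$$\Phi_1(v,z)=e^{-z}+\omega(\rho)-v,\qquad\rho=\sqrt{v^2+z^2}.$$
This function is smooth, convex and positive, and $[1,+\infty)\times\{0\}\subset C\subset\{z=0\}$.

Consider the trajectory starting from $(1,0)$. If $\varepsilon\in L^3$, it converges by Theorem 2.1. Conversely, suppose that it is bounded. Since $\partial_v\Phi_1\le0$, we have $v(t)\ge1$, and the system reads
$$\dot v=\frac{\varepsilon z^2}{\rho(\rho+v)},\qquad\dot z=-z^++\varepsilon\Big(e^{-z}-\frac z\rho\Big).$$
Theorem 1.1(ii) gives $z\to0$, and Claim 4.2 gives $z\ge\varepsilon/2$ for large $t$. Therefore $\varepsilon^3\le K\dot v$ for large $t$. Since $v$ is bounded, $\varepsilon\in L^3$. $\square$
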